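# The Price of Saving a Broadcast: Tight Bounds for Deterministic Anonymous Formation Control Near the Convex Hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what is lost when planar formation control over a noiseless fading channel uses fewer than the three orthogonal broadcasts per update of Molinari and Raisch. We consider all deterministic protocols that are the same for every agent and every team size, with unlimited memory. The strongly connected topology and the unknown positive fading coefficients may change between updates. The displacement-shifted positions start in a square and must stay within distance $\varepsilon$ of their initial convex hull. For $\varepsilon=0$, three broadcasts bring two agents into formation in one update, whereas with two broadcasts some pair of agents never moves. For small $\varepsilon>0$, halving the formation error of every two-agent team takes $\Theta(\varepsilon^{-1/2})$ updates with two broadcasts and $\Theta(\varepsilon^{-3/2})$ with one. If the initial error is at least half the side of the square, the orders are $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ and $\Theta(1/\varepsilon)$.

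## I. Introduction

In consensus-based formation control, agents agree on a centroid and take prescribed displacements from it. Molinari and Raisch [1] do this by exploiting the superposition property of the wireless channel. Each update needs three orthogonal broadcasts: two coordinates, and a constant pilot that normalizes the unknown fading coefficients, as in [2]. The extensions to collision avoidance [3] and heterogeneous agents [4] also use three. We ask whether this number can be reduced.

The question needs a constraint, since agents could gather around the origin without communicating. We use the usual validity condition of consensus, which the averaging in [1] provides: the displacement-shifted positions stay in their initial convex hull. A team that starts in a corridor, for example, remains there. Sending the two coordinates at different updates loses this property, because they are then averaged with different weights.

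We show that, with two broadcasts, no deterministic anonymous protocol that is independent of the team size recovers the property and still achieves formation. We then allow a margin $\varepsilon$ around the hull and determine how many updates such protocols need to halve the formation error of two agents starting in $[-1,1]^2$.

| Broadcasts per update | Any initial error | Initial error at least 1 |
|---|---|---|
| 3 | $1$ | $1$ |
| 2 | $\Theta(\varepsilon^{-1/2})$ | $\Theta\left(\dfrac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)$ |
| 1 | $\Theta(\varepsilon^{-3/2})$ | $\Theta(\varepsilon^{-1})$ |

The protocols attaining the last two rows also reach the exact formation in finite time for teams of any size.

It is known that coordinatewise consensus can leave the convex hull [5], and validity with a margin was studied for Byzantine faults in [6]. Contraction bounds under convex validity in dynamic networks are given in [7]–[9], where agents receive their neighbors' messages separately and in full. Non-coherent schemes such as [10] avoid channel estimation but rely on fading statistics. To our knowledge, no earlier work bounds the cost of convex validity in terms of the number of superposed broadcasts.

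We borrow three tools: Dudley's approximation of convex bodies [11], on–off signalling as in the beeping model [12], and positive linear dependence [13]. The computation of extrema over fading channels was studied in [14].

Sections II–IV give the notation and the model. Section V describes two protocols, and Section VI analyzes them. Section VII proves the lower bounds, and Section VIII concludes.

## II. Notation

We write $Q=[-1,1]^2$. Norms and distances are Euclidean, and $\operatorname{frac}(t)=t-\lfloor t\rfloor$. For $S\subseteq\mathbb R^m$, the set $\operatorname{pos}S$ consists of all *positive combinations* of elements of $S$, i.e., nonempty finite sums with strictly positive coefficients.

Graphs are directed and have no self-loops. The in-neighbors of node $i$ in $\mathcal G(k)$ form the set $\mathcal N_i(k)$. Asymptotic notation refers to $\varepsilon\to0$ and hides absolute constants.

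## III. Problem Description

Consider $n\ge2$ single integrators with positions $\mathbf p_i\in\mathbb R^2$ and desired displacements $\mathbf d_i$. They communicate at times $t_0<t_1<\cdots$. The *offset* of agent $i$ is
$$z_i(k):=\mathbf p_i(t_k)-\mathbf d_i,\qquad z_i(0)\in Q.$$
The formation is achieved if all offsets converge to a common point.

Let $K:=\operatorname{conv}\{z_1(0),\dots,z_n(0)\}$. Given $\varepsilon\ge0$, we require
$$\operatorname{dist}(z_i(k),K)\le\varepsilon\qquad\text{for all }i,k. \tag{1}$$
Agents move along straight lines between updates, so the bound then holds at all times.

## IV. Communication System

### A. Wireless Multiple Access Channel

At update $k$, agent $j$ transmits $\tau_j(k)\in\mathbb R^m$ using $m$ orthogonal broadcasts. As in [1], agent $i$ receives
$$\nu_i(k)=\sum_{j\in\mathcal N_i(k)}\xi_{ij}(k)\,\tau_j(k),\qquad \xi_{ij}(k)>0.$$
The normalized coefficients are $h_{ij}(k)=\xi_{ij}(k)/\sum_{l\in\mathcal N_i(k)}\xi_{il}(k)$.

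**Definition 1.** A *protocol* is a sequence of arbitrary maps $F_k,Z_k$, with $Z_0$ the identity, such that
$$\tau_i(k)=F_k\big(z_i(0),\nu_i(0),\dots,\nu_i(k-1)\big),$$
$$z_i(k)=Z_k\big(z_i(0),\nu_i(0),\dots,\nu_i(k-1)\big).$$
An *execution* is specified by $n$, the initial offsets, strongly connected graphs $\mathcal G(k)$, and positive coefficients on their arcs. A protocol is *$\varepsilon$-confined* if (1) holds in every execution.

Agents thus have a clock and perfect memory, but no identifiers and no knowledge of $n$. We measure speed on the simplest executions.

**Definition 2.** For distinct $p,q\in Q$, the *pair* $(p,q)$ is the execution with two agents, initial offsets $p,q$, and all coefficients equal to $1$. It is *halved within $T$ updates* if $\|z_1(k)-z_2(k)\|\le\|p-q\|/2$ for some $k\le T$.

Let $T_m(\varepsilon)$ be the least $T$ such that some $\varepsilon$-confined protocol with $m$ broadcasts halves every pair within $T$ updates. Define $T_m^{\rm far}(\varepsilon)$ likewise, using only pairs with $\|p-q\|\ge1$.

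**Observation 1.** For all $\varepsilon\ge0$, $T_3(\varepsilon)=T_3^{\rm far}(\varepsilon)=1$.

Indeed, with the signals $(z_j(k),1)$ of [1], agent $i$ obtains $\zeta_i=\sum_jh_{ij}(k)z_j(k)$. Moving to $(z_i(k)+\zeta_i)/2$ is $0$-confined and brings every pair together in one update.

### B. Announcements

Our protocols use the following operation. Each agent *announces* a value $v_i\in\mathbb R\cup\{\infty\}$ and obtains a result $\bar v_i$.

- For $m=2$, this takes one update. Agent $i$ sends $(v_i,1)$, or $(0,0)$ if $v_i=\infty$. The result is the ratio of the received components, or $\infty$ if the second is zero.
- For $m=1$, fix a finite grid in $\mathbb R$ and use one update for each grid point $c$. Agent $i$ sends $1$ if $v_i\le c$, and $0$ otherwise. The result is the least $c$ at which it receives a nonzero signal, or $\infty$ if there is none.

**Observation 2.** Always $\bar v_i\ge\min_jv_j$. In a pair, $\bar v_i$ is the partner's value if $m=2$. If $m=1$, it is that value rounded up to the grid, where values above the grid are rounded to $\infty$.

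## V. Proposed Solution

Let $m\in\{1,2\}$ and $0<\varepsilon\le1/10$. In both protocols, an agent moves only to points that its received signals prove to be near $K$.

### A. Distance Protocol

Place $M=\lceil20/\sqrt\varepsilon\rceil$ equally spaced points $c_1,\dots,c_M$ on the circle of radius $3$ about the origin. Let $\eta=\varepsilon/2$ and $R=\lceil10/\varepsilon\rceil$, and fix any $B>1$. Agent $i$ initializes the registers
$$e_l=\lceil\|z_i(0)-c_l\|/\eta\rceil\in\{1,\dots,R\},\qquad l=1,\dots,M.$$
A *sweep* performs the following for each $l$.

- For $m=2$, announce $B^{-e_l}$ and set $e_l\leftarrow\min\{e_l,\lfloor-\log_B\bar v\rfloor\}$.
- For $m=1$, announce $e_l$ on the grid $\{1,\dots,R\}$ and set $e_l\leftarrow\min\{e_l,\bar v\}$.

Sweeps are repeated forever. After each one, the agent moves to the lexicographically least point of the compact set
$$Y(e)=\{z\in Q:\ \eta e_l\le\|z-c_l\|+\eta\ \text{ for all }l\},$$
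or stays where it is if this set is empty.

### B. Intercept Protocol

This protocol locates a point where $K$ crosses a reference axis.

A *frame* consists of coordinates $(x,y)$ and a number $x_0\in\frac1{64}\mathbb Z\cap[\frac12,2]$. The coordinates are obtained by possibly exchanging the two axes, and then shifting $x$ by an element of $\frac15\mathbb Z\cap[-1,1]$. The number of frames is an absolute constant. They are processed in a fixed order, as follows.

An agent with initial offset $(x,y)$ keeps a register $U$, initially $\infty$. In a *relay*, it announces $U$ and sets $U\leftarrow\min\{U,\bar v\}$. If $m=1$, it first rounds its own $U$ up to the grid.

To initialize, agents with $x>0$ send a positive signal and the others send zero. An agent with $x\le0$ that receives a nonzero signal sets $U=1$. A relay follows, on the grid $\{-1,0,1\}$ if $m=1$.

In a *step* with a function $g:\mathbb R\to\mathbb R$, every agent announces
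$$v=\sup_{a\in\mathbb R}\big[\min\{U,\ y-ax\}+g(a)\big], \tag{2}$$
sets
$$U\leftarrow\min\Big\{U,\ \sup_{a\in\mathbb R}\min\{\bar v-g(a),\ y-ax\}\Big\}, \tag{3}$$
and performs a relay. The step is *plain* if $g(a)=x_0a$.

For $m=1$, perform plain steps $t=1,\dots,\lceil\log_2(4/\varepsilon)\rceil$, using the grid $2^{-t}\mathbb Z\cap[-1,1]$ in step $t$.

For $m=2$, let
$$J=\big\lceil(\ln(1/\varepsilon))^{1/3}\big\rceil\ge2,\qquad \mu=\frac1{64J},\qquad E=\Big\lceil\frac{\ln(1/\varepsilon)}{J\ln J}\Big\rceil.$$
First perform $I$ plain steps, where $I$ is least with $2\cdot32^{-I}\le J^{-J^2}/(16J)$. Then run *epochs* $r=0,\dots,E-1$. Epoch $r$ uses the periods $\lambda_j=J^{-J(r+j)}$, $0\le j\le J$, and consists of the steps $t=0,\dots,2J-1$ with
$$g(a)=x_0a+\mu\sum_{j=1}^J\lambda_j\operatorname{frac}\Big(\frac a{\lambda_j}-\frac t{2J}\Big). \tag{4}$$
A step is most effective when the slope of $g$ is close to the sender's abscissa. The function (4) has a different slope at each scale, so it serves many abscissas at once.

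The whole computation is repeated with $y$ replaced by $-y$, giving a register $U'$. The agent *accepts* the frame if $U+U'\le2\varepsilon$. After all frames, it moves to the point $(0,(U-U')/2)$ of the first frame it accepted, if there is one. It then runs the distance protocol on its initial offset.

## VI. Convergence

**Theorem 1.** *Let $m\in\{1,2\}$ and $0<\varepsilon\le1/10$. Both protocols are $\varepsilon$-confined and reach the formation after finitely many updates in every execution.*

*(i) A sweep takes $O(\varepsilon^{-1/2})$ updates for $m=2$ and $O(\varepsilon^{-3/2})$ for $m=1$. The distance protocol needs at most $n-1$ sweeps if $m=1$, or if $h_{ij}(k)>1/B$ on all arcs. In particular, every pair needs one sweep.*

*(ii) The intercept protocol brings every pair with $\|p-q\|\ge1$ together within $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ updates for $m=2$, and within $O(1/\varepsilon)$ for $m=1$.*

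We begin with a variant of Dudley's argument [11].

**Proposition 1.** *If $z\in Q$ and $\operatorname{dist}(c_l,K)\le\|z-c_l\|+\eta$ for all $l$, then $\operatorname{dist}(z,K)\le\varepsilon$.*

*Proof.* Suppose $d=\operatorname{dist}(z,K)>0$. Let $z^*$ be the nearest point of $K$, and put $u=(z-z^*)/d$. The ray from $z$ in direction $u$ meets the circle at distance more than $3/2$ from $z$. Some $c_l$ is within $3\pi/M\le1/2$ of that point.

Thus $c_l-z$ has a component $t\ge1$ along $u$, and a perpendicular component of length at most $3\pi/M$. This gives $\|c_l-z\|\le t+45/M^2$. Since $K\subseteq\{w:\langle u,w-z^*\rangle\le0\}$, we also have $\operatorname{dist}(c_l,K)\ge t+d$. Hence $d\le\eta+45/M^2\le\varepsilon$. ∎

Let $e_l^*$ be the least initial value of register $l$. No register falls below $e_l^*$, because $\bar v\le B^{-e_l^*}$ for $m=2$ and $\bar v\ge e_l^*$ for $m=1$. As $\operatorname{dist}(c_l,K)\le\eta e_l^*$, Proposition 1 shows that the distance protocol is $\varepsilon$-confined.

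Suppose the agents disagree on register $l$ when it is announced. For $m=1$, strong connectivity gives a new agent the value $e_l^*$. For $m=2$, some holder of the largest value has an in-neighbor with a smaller value, so its register decreases by at least one. If all normalized coefficients exceed $1/B$, every out-neighbor of a holder of $e_l^*$ obtains $\bar v>B^{-e_l^*-1}$ and adopts $e_l^*$.

All registers therefore reach $e^*$ in finite time, and within $n-1$ sweeps in the stated cases. The set $Y(e^*)$ contains every initial offset, so it is nonempty and all agents move to the same point. A sweep has $M$ or $MR$ updates. This proves all claims about the distance protocol.

**Proposition 2.** *The intercept protocol is $\varepsilon$-confined.*

*Proof.* Fix a frame. Let $y^-$ and $y^+$ be the infimum and supremum of $\{y:(0,y)\in K\}$, with $y^-=\infty$ if this set is empty. Put $\varphi(a)=\min_{(x,y)\in K}(y-ax)$. Then
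$$y^-=\sup_a\varphi(a).$$
Indeed, if the polygon $K$ meets the axis $x=0$, it has a nonvertical lower supporting line at $(0,y^-)$. Otherwise both sides are infinite.

We claim that always $U\ge y^-$. This holds after initialization, since an agent sets $U=1$ only if $K$ meets the axis, and $|y|\le1$ on $K$. Relays preserve the claim by Observation 2.

In a step, every value (2) is at least $\varphi(a)+g(a)$ for all $a$, and hence so is $\bar v$. Thus $\min\{\bar v-g(a),y-ax\}\ge\varphi(a)$, and (3) preserves the claim.

Similarly, $U'\ge-y^+$. In an accepted frame, $K$ therefore meets the axis, and
$$y^--\varepsilon\le (U-U')/2\le y^++\varepsilon.$$
The chosen point is within $\varepsilon$ of $K$. Later moves are those of the distance protocol. ∎

A frame *fits* a pair if its agents can be named so that their abscissas satisfy $x_p\le0$ and $x_0\le x_q<x_0+1/64$. Every pair with $\|p-q\|\ge1$ has such a frame. Indeed, one coordinate differs by more than $0.7$, and a shift gives $-1/5<x_p\le0$ and $1/2<x_q\le2$.

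Fix a fitting frame, and let $y=b+a^*x$ be the line through $p$ and $q$. After each relay the two agents hold the same register. Write it as $U=b+\delta$. After initialization, $0\le\delta\le2$.

**Proposition 3.** *Let $D(u)=g(a^*+u)-g(a^*)$ be nonnegative for $u\ge0$. For $m=2$, the error $\delta$ after the step is at most*
$$\delta^+:=\sup_u\big[\min\{\delta,-ux_q\}+D(u)\big]. \tag{5}$$

*Proof.* Taking $u=0$ shows $\delta^+\ge0$. The agent at $q$ announces $v=b+g(a^*)+\delta^+$. Consider (3) for the agent at $p$, with $a=a^*+u$. For $u\ge0$, we have $v-g(a)\le b+\delta^+$. For $u\le0$, we have $y_p-ax_p=b-ux_p\le b$. The relay passes the resulting bound to $q$. ∎

For a plain step, (5) gives
$$\delta^+=\delta(1-x_0/x_q)\le\delta/32. \tag{6}$$

Let $i\in\{0,\dots,J-1\}$ be such that $x_0+i\mu\le x_q<x_0+(i+1)\mu$.

**Proposition 4.** *If $\delta\le\lambda_i/(16J)$ at the start of an epoch, then $\delta\le\lambda_{i+1}/(16J)$ at its end.*

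*Proof.* Put $\theta=1/(4J)$. Call step $t$ *good* if, for all $1\le j\le J$, the number $a^*/\lambda_j-t/(2J)$ has distance at least $\theta$ from $\mathbb Z$. Each $j$ excludes at most one $t$, so at least $J$ steps are good. The other steps do not increase $\delta$.

In a good step, write $D(u)=x_0u+\mu\sum_j\Delta_j(u)$, where $\Delta_j$ is the increment of the $j$-th summand in (4). Then
$$|\Delta_j(u)|\le\lambda_j,\qquad \Delta_j(u)\le u\ \text{ if }u\ge0,\qquad \Delta_j(u)=u\ \text{ if }|u|<\theta\lambda_j.$$
The periods decrease by a factor of at least $4$. The terms with $\theta\lambda_j\le|u|$ therefore contribute at most $2\mu|u|/\theta=|u|/8$ to $D(u)$ in absolute value. The remaining terms have the sign of $u$. Since $x_0\ge1/2$, we obtain $D(u)\ge0$ for $u\ge0$, and $D(u)\le-|u|/4$ for $u\le0$.

Hence Proposition 3 applies, and the bracket in (5) is nonpositive for $u\le-4\delta$. For $u>-4\delta$, the inequality $4\delta\le\theta\lambda_i$ gives $\Delta_j(u)\le u$ for $1\le j\le i$. The bracket is then at most
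$$-u(x_q-x_0-i\mu)+2\mu\lambda_{i+1}\le4\mu\delta+2\mu\lambda_{i+1}.$$
Thus $\delta^+\le\max\{\delta/J,\ \lambda_{i+1}/(16J)\}$. As $\lambda_{i+1}=J^{-J}\lambda_i$, the claim follows after $J$ good steps. ∎

For $m=2$, the $I=O(J^2\log J)$ plain steps establish the hypothesis of Proposition 4, by (6). Its conclusion in one epoch is its hypothesis in the next. The final error is at most $J^{-JE}\le\varepsilon$, and the number of steps is
$$I+2JE=O\Big(J^2\log J+\frac{\log(1/\varepsilon)}{\log J}\Big)=O\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big).$$

For $m=1$, the register $U$ stays in $[-1,1]$. So does the value (2) announced from $q$, which is the ordinate at $x_0$ of the segment from $(0,U)$ to $q$. Each of the two roundings in step $t$ therefore adds at most $2^{-t}$ in the proof of Proposition 3. The errors satisfy $\delta_t\le\delta_{t-1}/32+2\cdot2^{-t}$, so $\delta_t\le4\cdot2^{-t}$. The final error is at most $\varepsilon$, and the number of updates is $\sum_tO(2^t)=O(1/\varepsilon)$.

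In both cases $U\le b+\varepsilon$ and, by symmetry, $U'\le-b+\varepsilon$. The fitting frame is therefore accepted. The two agents end every frame with identical registers, so they move to the same point. In general executions, finite-time formation follows from the subsequent distance protocol. Theorem 1 is proved.

## VII. Number of Transmissions

We now show that none of the four orders in Theorem 1 can be improved.

**Theorem 2.** *Consider any $\varepsilon$-confined protocol, in the sense of Definition 1, with $m\le2$.*

*(i) If $\varepsilon=0$, there is a pair with $\|p-q\|\ge1$ whose agents never move.*

*(ii) Let $\varepsilon>0$ and $N=\lfloor1/(12\sqrt\varepsilon)\rfloor$. If every pair is halved within $T$ updates, then $T\ge N/10$. If also $m=1$, then $T\ge2N^3/3$.*

*(iii) Let $\varepsilon>0$. If every pair with $\|p-q\|\ge1$ is halved within $T$ updates, then*
$$\varepsilon>\tfrac1{36}(232\,T)^{-2T}.$$
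*If also $m=1$, then $T\ge\frac16\lfloor1/(24\varepsilon)\rfloor$.*

The idea is to reproduce everything that one agent of a pair receives, using a team that lies in a half-plane avoiding its partner.

### A. Reproducing Received Signals

The following fact is classical, see [13]. It has no analogue for $m=3$, where a convex cone can have infinitely many extreme rays.

**Proposition 5.** *Among any six vectors in $\mathbb R^2$, one is a positive combination of some of the others.*

*Proof.* This is clear if two vectors vanish. Otherwise, order five nonzero vectors by angle. The five sums of two consecutive angular gaps add up to $4\pi$, so one is less than $\pi$. The vector between these gaps is a positive combination of one or both of its neighbors. ∎

For $P\subseteq Q$, define recursively
$$S_k(P)=\{F_k(z,\nu_0,\dots,\nu_{k-1}):\ z\in P,\ \nu_j\in C_j(P)\text{ for }j<k\},$$
$$C_k(P)=\operatorname{pos}S_k(P).$$
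Induction on $k$ gives the following.

**Observation 3.** These sets increase with $P$. If both points of a pair lie in $P$, then both its signals at update $k$ lie in $S_k(P)$.

**Proposition 6.** *Let $m\le2$, $T\ge1$, $z\in Q$, and $\nu_k\in C_k(P)$ for $k<T$. There is an execution with at most $5T+1$ agents in which agent $1$ starts at $z$ and receives $\nu_0,\dots,\nu_{T-1}$, while all other agents start in $P$.*

*Proof.* We construct nonempty groups $\mathcal B_T=\{1\},\mathcal B_{T-1},\dots,\mathcal B_0$, in this order. Each member of $\mathcal B_k$ has a prescribed reception in $C_j(P)$ for every $j<k$.

Suppose $\mathcal B_T,\dots,\mathcal B_{k+1}$ are given. Their prescribed receptions at update $k$ are positive combinations of finitely many elements of $S_k(P)$. By Proposition 5, we can delete redundant elements until at most five remain. For each of these, create a member of $\mathcal B_k$ whose initial offset in $P$ and prescribed receptions make it send that element at update $k$.

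The graph at update $k<T$ is defined as follows.

- A member of $\mathcal B_j$ with $j>k$ has incoming arcs only from $\mathcal B_k$, with coefficients that produce its prescribed reception.
- A member of $\mathcal B_j$ with $j\le k$ has incoming arcs from all other agents, with coefficient $1$.

Every agent reaches all agents of the second kind, and each agent of the first kind has an in-neighbor of the second kind. The graph is therefore strongly connected. By induction on $k$, all prescriptions are met. From update $T$ on, use the complete graph with unit coefficients. ∎

**Proposition 7.** *Consider a pair $(p,q)$ and a closed half-plane $H$ with $p$ on its boundary and $d=\operatorname{dist}(q,H)>0$. Suppose the signal sent from $q$ at each update $k<T$ lies in $C_k(H\cap Q)$. Then*
$$\|z_1(k)-p\|\le\frac{3\varepsilon}d\|p-q\|\qquad\text{for all }k\le T.$$

*Proof.* By confinement in the pair, $z_1(k)$ is within $\varepsilon$ of $p+\lambda(q-p)$ for some $\lambda\in[0,1]$. The agent makes the same moves in the execution of Proposition 6, whose hull lies in $H$. Thus $z_1(k)$ is also within $\varepsilon$ of $H$, and $\lambda d\le2\varepsilon$. The claim follows from $\|z_1(k)-p\|\le\varepsilon+\lambda\|p-q\|$ and $d\le\|p-q\|$. ∎

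In particular, a pair is not halved within $T$ updates if each of its agents has such a half-plane with $d>12\varepsilon$.

### B. Pairs in Convex Position

To prove (ii), assume $N\ge1$ and put $s=1/(2N)$. Consider the points
$$o(i,\beta)=\big(is,\ (i^2+\beta)s^2-1\big)\in Q$$
for integers $0\le i<2N$ and $0\le\beta<4N^2$. Group them into the $4N^3$ pairs $(o(2j,\beta),o(2j+1,\beta))$, and call $\beta$ the *level* of the pair.

For a sender at $o(i,\beta)$, let $H=\{\ell\ge0\}$, where
$$\ell(x,y)=y+1-2isx+(i^2-1-\beta)s^2.$$
Then
$$\ell(o(i',\beta'))=\big((i'-i)^2-1+\beta'-\beta\big)s^2.$$
So the sender's partner lies on the boundary of $H$, and $H$ contains every other pair of level at least $\beta$. The sender's distance from $H$ is at least $s^2/\sqrt5>s^2/3\ge12\varepsilon$.

For $m\le2$, use the $N$ pairs of level $0$. Fix an update and a side, left or right. By Proposition 5, at most five of these pairs send a signal that is not a positive combination of the corresponding signals of the others. If $N>10T$, some pair avoids this exception on both sides at every update $k<T$. By Observation 3 and Proposition 7, it is not halved. Hence $T\ge N/10$.

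For $m=1$, use all the pairs. For a given update and side, call a pair exceptional if no other pair of equal or higher level sends a corresponding signal of the same sign. There are three signs, counting zero, so at most three pairs are exceptional. If $4N^3>6T$, some pair is never exceptional, and it is not halved. This proves (ii).

The same count gives the claim for $m=1$ in (iii). Let now $N=\lfloor1/(24\varepsilon)\rfloor\ge1$, and use the pairs $((-1,\beta/N),(1,\beta/N))$ of levels $\beta=0,\dots,N-1$. For a sender $q$ with partner $p$, take the half-plane above the line through $p$ and $q+(0,1/N)$. It contains all higher pairs, and its distance from $q$ exceeds $1/(2N)\ge12\varepsilon$. Hence $T\ge N/6$.

### C. Distant Pairs With Two Broadcasts

For the remaining claims we use agents that lie on one side of a line although their partners need not. What they receive from those partners must be reproduced in turn.

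Let $W$ be the four-dimensional box of pairs $w=(p,q)$ given by
$$p=(x',L_w(x')),\qquad q=(x,L_w(x)),\qquad L_w(s)=as+b,$$
with $x,-x'\in[\frac12,1]$ and $a,b\in[0,\frac14]$. All have $\|p-q\|\ge1$. Put
$$P_\delta(w)=\{(s,y)\in Q:\ y\ge L_w(s)+\delta\}.$$
Call $w$ *$(k,\delta)$-reproducible* if both its signals at each update $j<k$ lie in $C_j(P_\delta(w))$. This holds vacuously for $k=0$ and is preserved when $\delta$ decreases.

**Corollary 1.** *If $w\in W$ is $(T,\delta)$-reproducible, $0<\delta\le1/2$, and $\varepsilon\le\delta/36$, then $w$ is not halved within $T$ updates. If $\varepsilon=0$, its agents do not move during these updates.*

*Proof.* The half-plane above the line through $p$ and $(1,L_w(1)+\delta)$ contains $P_\delta(w)$. This line has slope at most $1$ in absolute value and passes at least $\delta/2$ above $q$. So Proposition 7 applies with $d>\delta/3$. For the other agent, use the line through $q$ and $(-1,L_w(-1)+\delta)$. ∎

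**Proposition 8.** *Let $w_1,\dots,w_6\in W$ be $(k,\delta)$-reproducible, with lines differing by at most $\delta/2$ on $[-1,1]$. Let $0<\delta'\le\delta/2$, and suppose the right point of $w_j$ lies in $P_{\delta'}(w_i)$ whenever $i\ne j$. Then, for some $i$, the signal of the right agent of $w_i$ at update $k$ lies in $C_k(P_{\delta'}(w_i))$. The same holds with "left" in place of "right".*

*Proof.* Let $i\ne j$ and $P=P_{\delta'}(w_i)$. The hypotheses give $P_\delta(w_j)\subseteq P$. The right agent of $w_j$ thus starts in $P$, and its reception at each update $l<k$ lies in $C_l(P)$. Its signal at update $k$ therefore lies in $S_k(P)$. Now apply Proposition 5 to the six signals. ∎

To prove (i), let $W_k$ be the set of pairs in $W$ that are $(k,\delta)$-reproducible for some $\delta>0$. Fix $k$, a side, and $\delta\in\{1,\frac12,\frac13,\dots\}$. Let $V$ consist of the $(k,\delta)$-reproducible pairs $w$ whose signal on that side at update $k$ lies in no $C_k(P_{\delta'}(w))$ with $\delta'>0$.

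We claim that $V$ is nowhere dense. We treat the right side, as the left is identical. Suppose $V$ is dense in a nonempty open subset $O$ of the interior of $W$, and take $w\in O$. Choose six distinct right abscissas $x_i$ near that of $w$, keep the left abscissa, and use the lines
$$L_w(s)+\gamma s^2-\gamma(s-x_i)^2.$$
These are tangents to one parabola. For small $\gamma>0$, the six pairs lie in $O$, their lines differ by less than $\delta/2$, and each right point lies strictly above the other five lines. These conditions are open, so six pairs in $V$ also satisfy them. This contradicts Proposition 8 for small $\delta'$.

Since $W_0=W$ and each $W_k\setminus W_{k+1}$ is covered by countably many such sets $V$, Baire's theorem gives a pair in $\bigcap_kW_k$. By Corollary 1, its agents never move. This proves (i).

For (iii), we replace category by counting. Note that $T\ge1$, and put
$$N=41T,\qquad\delta_k=(32N^2)^{-k},\qquad\Gamma=\delta_T\mathbb Z\cap[0,\tfrac14).$$
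Consider the $N^2|\Gamma|^2$ pairs in $W$ with
$$a,b\in\Gamma,\qquad x,-x'\in\Big\{\frac{N+j}{2N}:\ j=1,\dots,N\Big\}.$$
Fix $k<T$, and let $\gamma=\delta_k/8=4N^2\delta_{k+1}$. Partition these pairs into classes according to
$$(x',\alpha,\beta):=(x',\ a-2\gamma x,\ b+\gamma x^2).$$
The numbers $2\gamma x$ and $\gamma x^2$ are multiples of $\delta_T$ in $[0,\frac14]$. Each of $\alpha,\beta$ therefore takes at most $2|\Gamma|$ values, and there are at most $4N|\Gamma|^2$ classes.

The members of a class have distinct values of $x$, and their lines are
$$L_w(s)=\alpha s+\beta+\gamma s^2-\gamma(s-x)^2.$$
These lines differ by at most $4\gamma=\delta_k/2$ on $[-1,1]$. Each member's right point lies at least $\gamma/(4N^2)=\delta_{k+1}$ above every other member's line.

By Proposition 8, a class contains at most five $(k,\delta_k)$-reproducible pairs $w$ whose right signal at update $k$ is outside $C_k(P_{\delta_{k+1}}(w))$. The left signals are treated in the same way, using the classes $(x,\ a-2\gamma x',\ b+\gamma x'^2)$, of which there are again at most $4N|\Gamma|^2$.

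Consequently, at most $40N|\Gamma|^2$ pairs are $(k,\delta_k)$-reproducible without being $(k+1,\delta_{k+1})$-reproducible. Since $40TN|\Gamma|^2<N^2|\Gamma|^2$, some pair is $(T,\delta_T)$-reproducible. It is halved within $T$ updates by assumption, so Corollary 1 gives
$$\varepsilon>\frac{\delta_T}{36}\ge\frac{(232\,T)^{-2T}}{36}.$$
Theorem 2 is proved.

### D. Consequences

Theorems 1 and 2 together give the orders announced in Section I.

**Corollary 2.** *As $\varepsilon\to0$,*
$$T_2(\varepsilon)=\Theta(\varepsilon^{-1/2}),\qquad T_1(\varepsilon)=\Theta(\varepsilon^{-3/2}),$$
$$T_2^{\rm far}(\varepsilon)=\Theta\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big),\qquad T_1^{\rm far}(\varepsilon)=\Theta(\varepsilon^{-1}).$$

Saving one broadcast per update thus raises the total number of orthogonal transmissions for a halving from $3$ to $\Theta(\varepsilon^{-1/2})$. The lower bounds also survive some restrictions on the network.

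**Corollary 3.** *Parts (ii) and (iii) of Theorem 2 remain valid if (1) is required only in any one of the following classes:*

*(a) executions with at most $5T+1$ agents;*

*(b) executions in which the ratio of any two fading coefficients is at most a given $\kappa>1$;*

*(c) executions with a complete graph at every update, provided all $F_k$ and $Z_k$ are continuous.*

*Part (i) remains valid in cases (b) and (c).*

*Proof.* Each class contains the pairs. Beyond these, confinement was used only for the execution of Proposition 6, which gives (a).

For (b), take $L$ large and replace every agent other than agent $1$ in that construction by sufficiently many copies. Replace each arc of coefficient $\xi$ that serves a prescribed reception by arcs from $\lceil L\xi\rceil$ copies, each with coefficient $\xi/\lceil L\xi\rceil$. Give all other arcs the coefficient $1/L$. The prescribed receptions and strong connectivity are preserved, and all coefficients equal $(1+o(1))/L$ as $L\to\infty$.

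For (c), insert the missing arcs with a coefficient tending to zero. By continuity, (1) passes to the limit at each fixed update. ∎

## VIII. Conclusion

For deterministic anonymous protocols that are independent of the team size, the three broadcasts of [1] are necessary to achieve a planar formation within the convex hull under unknown time-varying fading. With a margin $\varepsilon$, one or two broadcasts suffice, and we have determined the resulting two-agent delay up to constant factors, both for arbitrary and for distant pairs.

Anonymity matters here: a designated leader could flood its two coordinates in alternate updates, using two broadcasts. Randomized protocols, receiver noise, and the optimal dependence on the team size are not treated.
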